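\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{P_{\varnothing}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Cond}[1]{\ensuremath{(\mathrm{C}_{#1})}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textbf{When Can Data-Sharing Between Competitors\\[3pt]
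Be Pareto-Optimal and Strategyproof?}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We consider firms that compete through the precision of their models and may hide data from a common pool. Colin-Mourre, Garrido-Lucero and Loiseau gave a Pareto-optimal and strategyproof sharing contract when precision is concave in the amount of data. We replace concavity by an exact condition. Pareto-optimal and strategyproof mechanisms exist for every quota on the fraction of data shared, including no quota, if and only if a firm never loses when it and one larger rival receive the same amount of additional data. The same condition against all rivals characterizes when group strategyproofness and individual rationality can be added. Without a quota, we obtain sharp thresholds. With client sensitivity $r$ and no outside option, all these properties can be met whenever the marginal return of log-precision never rebounds by more than a factor $1+1/r$. For any larger factor, there are precision functions under which no strategyproof mechanism, even randomized, shares any data on an arbitrarily large range of declarations. Finally, we allow firm-specific precision functions and obtain exact strategyproofness in expectation with indivisible datapoints.
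\end{abstract}

\section{Introduction}

A firm that pools its data with competitors improves its own predictive model, but also the models against which it competes. If nobody else can observe the size of its dataset, it may therefore contribute part of it, collect what the pool returns, and train on everything it holds. A sharing rule has to discourage this behavior without wasting the gains from cooperation.

\citet{cgl} recently gave such a rule for a market in which clients choose among firms according to their precisions. Their \emph{equal-gain contract} $H$ multiplies all precisions by the largest feasible common factor. It is Pareto-optimal, and their Theorem~5 shows that no single firm gains from hiding data when the precision function is concave. However, the curves they estimate on real data are not concave, and they list this assumption among the limitations of their work. This leaves open whether a different rule could do without it.

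To our knowledge, theirs is the strongest result for this model. In other models, \citet{tsoy} study how the form of competition affects the willingness to collaborate, and \citet{chen} deter under-reporting with payments. \citet{branzei} let a player's utility be its information gain minus the largest gain of a rival. They give truthful and efficient mechanisms for three players and, by equalizing gains, for any number of all-or-nothing players. \citet{hakim} analyze one-for-one pairwise exchanges without externalities. \citet{yang} study pairwise exchanges with linear externalities and known endowments. Their low-externality regime, in which everyone gains when everyone receives one more good, is close in spirit to our conditions. Finally, \citet{tang} show that the core can be empty under logit-style demand. Their coalitions leave the pool, whereas ours coordinate their declarations within it.

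\textbf{Contributions.} We work in the model of \citet{cgl}, for any number of firms, client sensitivity and outside option. Our results are the following.

\begin{itemize}[leftmargin=*]
\item We show that $H$ is strategyproof exactly when the precision function is log-concave (Proposition~\ref{prop:H}). Going further requires new mechanisms.
\item We characterize the precision functions that admit a Pareto-optimal and strategyproof mechanism for every sharing quota, and those for which the mechanism can also be individually rational and group strategyproof (Theorem~\ref{thm:main}). Both classes strictly contain the log-concave functions, and no smoothness is assumed.
\item In the original model without a quota, we determine the largest departure from log-concavity that can be tolerated for each of these two sets of properties (Theorem~\ref{thm:threshold}).
\item We give explicit mechanisms for firms with different precision functions (Proposition~\ref{prop:hetero}). For indivisible datapoints, we obtain an exact guarantee in expectation where only an approximate one was known (Proposition~\ref{prop:integer}).
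\end{itemize}

\textbf{Outline.} Section~\ref{sec:model} presents the model. Section~\ref{sec:po} describes the Pareto frontier and the limits of $H$. Section~\ref{sec:balanced} contains our mechanisms and main results, and Section~\ref{sec:conclusions} discusses what remains open. All proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Model}\label{sec:model}

Let $\F:=\{1,\dots,m\}$ be a set of $m\ge2$ firms. Firm $i$ holds an amount $n_i>0$ of data, its \textbf{initial endowment}. Data is divisible, except in Section~\ref{sec:integer}.

\begin{definition}[\citealp{cgl}]
A \textbf{precision function} is a continuous and strictly increasing map $P:\R_+\to[0,1]$. Given a client sensitivity $r>0$ and an outside weight $\Po\ge0$, the \textbf{profit} of firm $i$ at the final endowment $\bN=(N_1,\dots,N_m)$ is
\[
u_i(\bN):=\frac{P(N_i)^{r}}{\sum_{j\in\F}P(N_j)^r+\Po}\cdot P(N_i).
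\]
\end{definition}

We call $(m,P,r,\Po)$ a \textbf{market} and write $f:=\log P$ and $q:=P^r$. For $N_i>0$, the profit $u_i$ is strictly increasing in $N_i$ and strictly decreasing in every other coordinate.

\subsection{Data-sharing mechanisms}

Each firm sends an amount $d_i\in[0,n_i]$ of data, its \textbf{declaration}, to a central pool. Under a \textbf{quota} $\gamma\in(0,1]$, the pool may forward at most a fraction $\gamma$ of each declared dataset to any given firm. Thus firm $i$ receives at most its \textbf{cap}
\[
c_i(\bd):=\gamma\sum\nolimits_{j\ne i}d_j .
\]
The model of \citet{cgl} is the case $\gamma=1$. Quotas match their parametric family of equal-gain contracts $L^\gamma$, in which the largest firm receives a fraction $\gamma$ of its rivals' data, and $L^1=H$.

\begin{definition}
A \textbf{mechanism} $X$ maps each $\bd\in\R_+^m$ to a feasible allocation $X(\bd)\in\prod_i[0,c_i(\bd)]$. The final endowment is $\bn+X(\bd)$. The mechanism is
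\begin{itemize}[leftmargin=*]
\item \textbf{Pareto-optimal} if, for every $\bn$, no allocation feasible at $\bd=\bn$ gives all firms at least their profit under $X(\bn)$ and some firm more;
\item \textbf{strategyproof} if $u_i(\bn+X(n_i,\bd_{-i}))\ge u_i(\bn+X(\bd))$ for all $i$, $\bn$ and $\bd\le\bn$;
\item \textbf{group strategyproof} if there are no $S\subseteq\F$, $\bn$ and $\bd\le\bn$ such that $u_i(\bn+X(\bd))\ge u_i(\bn+X(\bn_S,\bd_{-S}))$ for all $i\in S$, with at least one strict inequality;
\item \textbf{individually rational} if $u_i(\bn+X(n_i,\bd_{-i}))\ge u_i(\bn)$ for all $i$, $\bn$ and $\bd\le\bn$.
\end{itemize}
\end{definition}

The first two notions are those of \citet{cgl}. Like strategyproofness, the last two must hold whatever the remaining firms declare. In particular, individual rationality guarantees a truthful firm its no-sharing profit even when its rivals hide data. Group strategyproofness implies strategyproofness. For randomized mechanisms, the last three notions refer to expected profits.

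\section{Pareto-optimality and the equal-gain contract}\label{sec:po}

The following result is Theorem~2 of \citet{cgl} when $\gamma=1$. We include a short proof that covers the cases we need.

\begin{proposition}\label{prop:po}
An allocation $\bx$ feasible at $\bd=\bn$ is Pareto-optimal if and only if $x_i=c_i(\bn)$ for some $i\in\F$. This remains true if each firm has its own precision function.
\end{proposition}

For $\gamma=1$, the equal-gain contract is given by $H(\zero)=\zero$ and otherwise by
\[
P\bigl(d_i+H_i(\bd)\bigr)=P(d_i)\cdot\frac{P(\sum_j d_j)}{P(\max_j d_j)} .
\]
We first determine how far this contract can go.

\begin{proposition}\label{prop:H}
In any market, $H$ is strategyproof if and only if $\log P$ is concave on $(0,\infty)$.
\end{proposition}

\section{Balanced data-sharing}\label{sec:balanced}

The contract $H$ equalizes the firms' gains measured by $\log P$. We keep the egalitarian principle, familiar in bargaining from \citet{kalai}, but make the unit of measurement part of the design.

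\begin{definition}\label{def:E}
A \textbf{scale} is a concave and strictly increasing function $(0,\infty)\to\R$. Given scales $\phi=(\phi_1,\dots,\phi_m)$, the \textbf{level} of a declaration $\bd$ is
\[
\ell(\bd):=\min_{i:\,d_i>0}\bigl[\phi_i(d_i+c_i(\bd))-\phi_i(d_i)\bigr],\qquad \ell(\zero):=0 .
\]
The mechanism $E^\phi$ gives nothing to firms declaring $0$. Every other firm $i$ receives the amount $x_i\in[0,c_i(\bd)]$ for which $\phi_i(d_i+x_i)-\phi_i(d_i)=\ell(\bd)$.
\end{definition}

We analyze $E^\phi$ for general profits. Let $J=(\nu,\infty)$ with $\nu\ge0$, and let $U_i:J^m\to\R$ be strictly decreasing in $N_j$ for each $j\ne i$. Unless stated otherwise, $\nu=0$ and $U_i=u_i$.

\begin{definition}
The scales $\phi$ are \textbf{balanced} if $U_i(\bN')\ge U_i(\bN)$ for all $i$ whenever $\bN,\bN'\in J^m$ and $\phi_j(N'_j)-\phi_j(N_j)$ is the same nonnegative number for all $j$.
\end{definition}

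\begin{theorem}\label{thm:balanced}
If $\phi$ is balanced then, for every quota, $E^\phi$ is Pareto-optimal, individually rational and group strategyproof for initial endowments in $J^m$.
\end{theorem}

A scale thus has to meet two requirements. Concavity ensures that a firm hiding data moves up its scale no more than a truthful one, and balance ensures that a common move up harms nobody. The function $\log P$ always meets the second requirement, but may fail the first. We show next when the two can be reconciled.

\subsection{Strategyproofness}

\begin{definition}
For $k\in\{1,\dots,m-1\}$, let $\Omega_k:=\Po+(m-1-k)P(0)^r$ and
\[
G_k(a,b):=u_1(a,\underbrace{b,\dots,b}_{k},0,\dots,0)=\frac{P(a)^{r+1}}{P(a)^r+kP(b)^r+\Omega_k}.
\]
The market satisfies \textbf{condition} \Cond{k} if
\[
G_k(a+t,b+t)\ge G_k(a,b)\qquad\text{for all }0<a\le b\text{ and }t>0 .
\]
\end{definition}

In words, a firm facing $k$ equal larger rivals, while the others have no data, does not lose when it and these rivals all receive $t$ more datapoints. The condition protects only the smaller firm, and the larger ones may well lose from such a gift. Nevertheless, it yields a scale that protects all of them.

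\begin{proposition}\label{prop:scale}
If \Cond{k} holds, there is a scale $\varphi$ such that $(\varphi,\dots,\varphi)$ is balanced in every market $(k+1,P,r,\Omega)$ with $\Omega\ge\Omega_k$.
\end{proposition}

The proof writes concavity and balance as a system of difference constraints on $-\log\varphi'$. We solve it by the shortest-path construction of \citet{rockafellar} and \citet{rochet}, after ruling out negative cycles by a Monge exchange argument \citep{hoffman}. We can now state our main result.

\begin{theorem}\label{thm:main}
Consider any market $(m,P,r,\Po)$.
\begin{enumerate}[label=(\roman*)]
\item A Pareto-optimal and strategyproof mechanism exists for every quota $\gamma\in(0,1]$ if and only if \Cond{1} holds.
\item A Pareto-optimal, individually rational and group strategyproof mechanism exists for every quota $\gamma\in(0,1]$ if and only if \Cond{m-1} holds.
\end{enumerate}
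\end{theorem}

In part (ii) the mechanism is $E^\phi$, and necessity already follows from Pareto-optimality and individual rationality. Part (i) uses a different mechanism, in which the largest declarer runs a separate two-firm exchange with each rival.

\subsection{Sharp thresholds without a quota}

We now return to $\gamma=1$ and quantify how much non-concavity can be tolerated.

\begin{definition}
For $\kappa\ge1$, a precision function is \textbf{$\kappa$-log-concave} if
\[
f(b+t)-f(b)\le\kappa\,\bigl(f(a+t)-f(a)\bigr)\qquad\text{for all }0<a\le b\text{ and }t>0 .
\]
\end{definition}

The case $\kappa=1$ is log-concavity, which is implied by concavity. More generally, a continuously differentiable $P$ is $\kappa$-log-concave as soon as $P'(b)\le\kappa P'(a)$ for all $a\le b$, however often its curvature changes sign. Define
\[
\kappa_k:=\Bigl(1+\frac1r\Bigr)\Bigl(1+\frac{\Po}{k}\Bigr).
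\]

\begin{theorem}\label{thm:threshold}
Fix $m$, $r$, $\Po$, $\kappa\ge1$ and an integer $B\ge1$, and let $\gamma=1$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\le\kappa_1$, every $\kappa$-log-concave $P$ admits a Pareto-optimal and strategyproof mechanism. If $\kappa>\kappa_1$, there is a $\kappa$-log-concave $P$ for which every strategyproof mechanism, even randomized, shares no data at any $\bd\in[0,B]^m$.
\item If $\kappa\le\kappa_{m-1}$, every $\kappa$-log-concave $P$ admits a Pareto-optimal, individually rational and group strategyproof mechanism. If $\kappa>\kappa_{m-1}$, there is a $\kappa$-log-concave $P$ for which every individually rational mechanism, even randomized, shares no data at any $\bd\in(0,B]^m$.
\end{enumerate}
\end{theorem}

Sharing no data is never Pareto-optimal, so both thresholds are exact. The negative statements also hold if endowments and declarations are restricted to integers. When $\Po=0$, both thresholds equal $1+1/r$: up to this value all four properties are compatible, and beyond it strategyproofness alone can prevent any exchange. For $r=1$ and $\Po=0$, the parameters in the experiments of \citet{cgl}, marginal returns may rebound by a factor $2$, whereas $H$ tolerates no rebound in the slope of $\log P$.

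Up to the threshold $\kappa_{m-1}$ the scales can be made explicit, and firms need not have the same learning technology.

\begin{proposition}\label{prop:hetero}
Suppose that each firm $i$ has its own $\kappa$-log-concave precision function $P_i=e^{f_i}$, with $\kappa\le\kappa_{m-1}$. Then
\[
\phi_i(x):=\int_1^x\sup\{f_i'(y):y\ge t,\ f_i'(y)\text{ exists}\}\,dt
\]
defines balanced scales. Hence $E^\phi$ is Pareto-optimal, individually rational and group strategyproof. Under truthful declarations, the firms' gains in log-precision are within a factor $\kappa$ of each other.
\end{proposition}

This mechanism does not depend on $r$, $\Po$ or $\kappa$. For a common log-concave $P$, it coincides with $H$ on positive declarations.

\subsection{Indivisible datapoints}\label{sec:integer}

For concave $P$ and smallest endowment $n_{\min}$, Proposition~6 of \citet{cgl} shows that, once $H$ is rounded, lying multiplies a firm's profit by at most $(P(n_{\min})/P(n_{\min}-1))^{4r+2}$. Randomized rounding can remove the gain entirely. Let $\gamma=1$, and let $\widetilde E^\phi$ round each coordinate of $E^\phi(\bd)$ independently to an adjacent integer, preserving its mean.

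\begin{proposition}\label{prop:integer}
Suppose that endowments and declarations are integers, and that all initial endowments exceed an integer $\nu\ge1$. Let $P$ be $\kappa$-log-concave and let $\theta:=\sup P(t+1)/P(t)$ over integers $t\ge\nu$. If
\[
\kappa\,\theta^{4r+1}\le1+1/r,
\]
there are scales for which $\widetilde E^\phi$ is individually rational and group strategyproof in expectation, and Pareto-optimal in every realization. For concave $P$, it suffices that $\nu\ge(4r+1)(r+1)$.
\end{proposition}

For example, when $r=1$ and $P$ is concave, eleven datapoints per firm are enough.

\section{Conclusions}\label{sec:conclusions}

Efficient and truthful data-sharing between competitors does not require diminishing returns. It is possible at every quota exactly when an equal gift of data to two firms never harms the smaller one. When this holds against all rivals at once, equalizing gains on a suitable concave scale also resists coalitions and protects every truthful firm.

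Our results have some \textbf{limitations}. First, necessity in Theorem~\ref{thm:main} uses small quotas. For $\gamma=1$ alone we find the exact thresholds in $\kappa$, but we do not classify individual precision functions above them. Second, when $m\ge3$, we do not know the exact condition for Pareto-optimality and group strategyproofness without individual rationality. Third, our coalitions make no side exchanges of data or money. Finally, as in the original model, precision depends only on the amount of data, and firms cannot fabricate datapoints.

\appendix

\section{Proofs of Section \ref{sec:po}}\label{app:A}

Throughout the appendices, $Z$ denotes the common denominator of the market shares. If all precisions are multiplied by $\lambda\ge1$, then $Z$ is multiplied by at most $\lambda^r$, so
\begin{equation}\label{eq:common}
\text{every profit is multiplied by at least }\lambda .
\end{equation}

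\begin{proof}[Proof of Proposition \ref{prop:po}]
If no cap is attained, it is feasible to multiply all precisions by some $\lambda>1$. This is a Pareto improvement by \eqref{eq:common}.

Conversely, suppose that $\bx$ attains some cap and let $\bx'\ne\bx$ be feasible. Let $\lambda_j$ be the ratio of firm $j$'s precision under $\bx'$ to its precision under $\bx$, and let $i$ minimize $\lambda_i$. The firm at its cap has ratio at most $1$, so $\lambda_i\le1$. If $\lambda_i<1$, then $Z$ is multiplied by at least $\lambda_i^r$, and $u_i$ by at most $\lambda_i$. If $\lambda_i=1$, then firm $i$ keeps its precision, no rival's precision falls and some rival's rises. In both cases firm $i$ strictly loses.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:H}]
Suppose that $f$ is concave. Then $\phi=(f,\dots,f)$ is balanced by \eqref{eq:common}. A largest declarer has the smallest cap, so by concavity it attains the minimum in Definition~\ref{def:E}. Hence $H=E^\phi$ on positive declarations. Theorem~\ref{thm:balanced}, proved independently below, gives the strategyproofness inequalities for positive declarations. They extend to all declarations because $H$ is continuous.

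Conversely, suppose that $H$ is strategyproof and let $0<t\le a\le b$. Let firm $1$ hold $b$, and let each rival hold and declare $t/(m-1)$. Whether firm $1$ declares $b$ or $a$, it is a largest declarer and receives $t$. Its rivals' log-precisions rise by $f(b+t)-f(b)$ in the first case and by $f(a+t)-f(a)$ in the second. Therefore
\[
f(b+t)-f(b)\le f(a+t)-f(a).
\]
Summing over steps of length at most $a$ extends this to all $t>0$. Taking $b=a+t$ shows that the continuous function $f$ is midpoint concave, hence concave.
\end{proof}

\section{Proofs of Section \ref{sec:balanced}}\label{app:B}

The proof of Theorem~\ref{thm:balanced} rests on the following comparison.

\begin{lemma}\label{lem:compare}
Let $\phi$ be balanced, $\bN,\bN'\in J^m$ and $\Delta_j:=\phi_j(N'_j)-\phi_j(N_j)$. If $\Delta_i=\min_j\Delta_j\le0$, then $U_i(\bN')\le U_i(\bN)$. The inequality is strict unless all the $\Delta_j$ are equal.
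\end{lemma}

\begin{proof}
We use the coordinates $z_j=\phi_j(N_j)$, which range over the open box $\prod_j\phi_j(J)$. Divide the segment from $\bz$ to $\bz+\Delta$ into $M$ equal steps. Perform each step in two moves: first add $\Delta_i/M$ to all coordinates, then add $(\Delta_j-\Delta_i)/M$ to each coordinate $j$. Since the segment is compact, all intermediate points lie in the box when $M$ is large.

The first move does not increase $U_i$, by balance. The second only raises the rivals' coordinates, so it strictly decreases $U_i$ unless all the $\Delta_j$ are equal, in which case it does nothing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balanced}]
If $\bd\le\bn$ and $\bx=E^\phi(\bd)$, concavity gives
\begin{equation}\label{eq:hidden}
\phi_j(n_j+x_j)-\phi_j(n_j)\le\ell(\bd)\quad\text{for all }j,\qquad\text{with equality if }d_j=n_j .
\end{equation}

\textbf{Part 1: Pareto-optimality.} A firm attaining the minimum in $\ell(\bn)$ receives its cap. Thus any move to a different feasible allocation has $\min_j\Delta_j\le0$. By Lemma~\ref{lem:compare}, either some firm strictly loses, or all the $\Delta_j$ are equal and no firm gains.

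\textbf{Part 2: Individual rationality.} Let $d_i=n_i$, $\bN=\bn+E^\phi(\bd)$ and $\bN'=\bn$. By \eqref{eq:hidden}, $\Delta_i=-\ell(\bd)\le\Delta_j$ for all $j$, and Lemma~\ref{lem:compare} applies.

\textbf{Part 3: Group strategyproofness.} Let $S\ne\emptyset$, $\bd'\le\bn$ and $\bd=(\bn_S,\bd'_{-S})$. Denote the allocations at $\bd,\bd'$ by $\bx,\bx'$ and the levels by $\ell,\ell'$. Set $\Delta_j:=\phi_j(n_j+x'_j)-\phi_j(n_j+x_j)$. We claim that some $i\in S$ satisfies $\Delta_i=\min_j\Delta_j\le0$. Note that a firm outside $S$ that declares $0$ has $\Delta_j=0$.

\textbf{Case 1:} $\ell'\le\ell$. By \eqref{eq:hidden}, every $i\in S$ has $\Delta_i\le\ell'-\ell\le0$. A firm $j\notin S$ with $d_j>0$ has $x'_j\le x_j$, so concavity gives
\[
-\Delta_j\le\phi_j(d_j+x_j)-\phi_j(d_j+x'_j)=\ell-\ell' .
\]
Hence $\Delta_j\ge\ell'-\ell$ for all $j\notin S$, and the claim follows.

\textbf{Case 2:} $\ell'>\ell$. Every $j\notin S$ has $\Delta_j\ge0$, with strict inequality if $d_j>0$. Let $j^*$ attain the minimum in $\ell(\bd)$. Then $d_{j^*}>0$ and
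\[
x_{j^*}=c_{j^*}(\bd)\ge c_{j^*}(\bd')\ge x'_{j^*}.
\]
Thus $\Delta_{j^*}\le0$, which forces $j^*\in S$, and the claim follows.

By Lemma~\ref{lem:compare}, either a member of $S$ strictly loses from the deviation, or all the $\Delta_j$ are equal and no firm gains.
\end{proof}

To prove Proposition~\ref{prop:scale}, we need two lemmas. Let $D\subseteq(0,\infty)$ be the set of points at which $f$ has a finite derivative. Since $f$ is monotone, the complement of $D$ is null. For fixed $k$, define
\[
\rho(a,b):=\frac{r+1}{r}+\frac{q(a)+(r+1)\Omega_k}{k\,r\,q(b)} .
\]

\begin{lemma}\label{lem:regular}
If \Cond{k} holds, then $f$ is locally Lipschitz on $(0,\infty)$, $f'>0$ on $D$, and $f'(b)\le\rho(a,b)f'(a)$ for all $a\le b$ in $D$.
\end{lemma}

\begin{proof}
Fix $a\in D$ and let $b\ge a$. By \Cond{k}, adding $t$ to both arguments multiplies the denominator of $G_k$ by at most $e^{(r+1)(f(a+t)-f(a))}$. As $q\le1$,
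\[
k\bigl(q(b+t)-q(b)\bigr)\le(1+k+\Omega_k)\bigl(e^{(r+1)(f(a+t)-f(a))}-1\bigr).
\]
The right-hand side does not depend on $b$. Summing over $M$ consecutive steps of length $t=s/M$ and letting $M\to\infty$ gives
\[
0<q(b+s)-q(b)\le\frac{(r+1)(1+k+\Omega_k)}{k}\,f'(a)\,s\qquad(b\ge a,\ s>0).
\]
So $f'(a)>0$ and $q$ is Lipschitz on $[a,\infty)$. Since $a$ can be arbitrarily small, $f=\frac1r\log q$ is locally Lipschitz.

For $a\le b$ in $D$, the derivative of $\log G_k(a+t,b+t)$ at $t=0$ is nonnegative. This reads
\[
\bigl[q(a)+(r+1)(kq(b)+\Omega_k)\bigr]f'(a)\ge k\,r\,q(b)f'(b),
\]
which is the last assertion.
\end{proof}

\begin{lemma}\label{lem:potential}
If \Cond{k} holds, there is a nondecreasing $V:D\to\R$ such that $h:=e^Vf'$ satisfies $h(b)\le\rho(a,b)h(a)$ for all $a,b\in D$, in either order.
\end{lemma}

\begin{proof}
Let $\omega(a,b):=\log\rho(a,b)+\log f'(a)-\log f'(b)$. We need $V(b)\le V(a)+\omega(a,b)$. By Lemma~\ref{lem:regular}, $\omega(a,b)\ge0$ when $a\le b$.

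\textbf{Part 1: An exchange inequality.} We can write $\log\rho(a,b)=\psi(\alpha(a)-\beta(b))$, where
\[
\psi(z):=\log\Bigl(\frac{r+1}{r}+e^z\Bigr),\qquad
\alpha(a):=\log\frac{q(a)+(r+1)\Omega_k}{kr},\qquad
\beta(b):=\log q(b).
\]
The function $\psi$ is convex, and $\alpha$ and $\beta$ are increasing. Let $a\le a'$ and $b\le b'$. The numbers $\alpha(a)-\beta(b)$ and $\alpha(a')-\beta(b')$ lie between $\alpha(a)-\beta(b')$ and $\alpha(a')-\beta(b)$, and the two pairs have the same sum. By convexity, and since the terms in $f'$ cancel,
\begin{equation}\label{eq:monge}
\omega(a,b)+\omega(a',b')\le\omega(a,b')+\omega(a',b).
\end{equation}

\textbf{Part 2: No negative cycles.} A \emph{chain} is a sequence $(a_1,b_1),\dots,(a_L,b_L)$ in $D^2$, with $L\ge1$ and $a_{l+1}\le b_l$ for all $l<L$. Its \emph{weight} is $\sum_l\omega(a_l,b_l)$. It is \emph{closed} if, in addition, $a_1\le b_L$.

Given a closed chain, sort its entries as $a_{(1)}\le\dots\le a_{(L)}$ and $b_{(1)}\le\dots\le b_{(L)}$. The cyclic shift matches the $b$'s bijectively to $a$'s that are no larger. Hence at least $l$ of the $a$'s are at most $b_{(l)}$, that is, $a_{(l)}\le b_{(l)}$. Removing the inversions of the pairing $(a_l,b_l)$ one at a time with \eqref{eq:monge}, we obtain
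\[
\sum_l\omega(a_l,b_l)\ge\sum_l\omega(a_{(l)},b_{(l)})\ge0 .
\]

\textbf{Part 3: The potential.} Fix $o\in D$. For $x\in D$, let $V(x)$ be the infimum of the weights of chains with $a_1=o$ and $b_L\ge x$. The one-pair chain $(o,x)$ shows that $V(x)<\infty$. Appending $(x,o)$ to any such chain closes it, so $V(x)\ge-\omega(x,o)$ by Part~2. The set of admissible chains shrinks as $x$ grows, so $V$ is nondecreasing. Finally, appending $(a,b)$ to a chain admissible for $a$ gives a chain admissible for $b$. Hence $V(b)\le V(a)+\omega(a,b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
Take $V$ and $h$ from Lemma~\ref{lem:potential} and set $\varphi(x):=\int_1^xe^{-V(t)}dt$. As $V$ is nondecreasing and locally bounded, $\varphi$ is a scale, $\varphi$ and $\varphi^{-1}$ are locally Lipschitz, and $\varphi'=e^{-V}$ almost everywhere.

In the market $(k+1,P,r,\Omega)$, consider a path $N_j(\tau):=\varphi^{-1}(\varphi(N_j)+\tau)$. The function $\tau\mapsto\log u_i(\bN(\tau))$ is locally Lipschitz, so it suffices to show that its derivative is nonnegative almost everywhere. Since $\varphi$ maps null sets to null sets, for almost every $\tau$ we have
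\[
\frac{d}{d\tau}f(N_j(\tau))=h(N_j(\tau))=:h_j\qquad\text{for all }j.
\]
Writing $q_j:=q(N_j(\tau))$ and $Z=\sum_jq_j+\Omega$, we get
\begin{align}
Z\,\frac{d}{d\tau}\log u_i
&=(r+1)Zh_i-r\sum_jq_jh_j\notag\\
&=h_i\bigl(q_i+(r+1)\Omega\bigr)+\sum_{j\ne i}q_j\bigl((r+1)h_i-rh_j\bigr).\label{eq:derivative}
\end{align}
Split the first term equally among the $k$ rivals and use $\Omega\ge\Omega_k$. Then \eqref{eq:derivative} is at least
\[
\sum_{j\ne i}r\,q_j\bigl(\rho(N_i(\tau),N_j(\tau))\,h_i-h_j\bigr),
\]
which is nonnegative by Lemma~\ref{lem:potential}.
\end{proof}

For the necessity statements in Theorem~\ref{thm:main}, we use the fact that \Cond{k} can be checked on small steps.

\begin{lemma}\label{lem:local}
Suppose that for all $a>0$ and $\varepsilon>0$ there is $t\in(0,\varepsilon]$ such that $G_k(a+t,b+t)\ge G_k(a,b)$ for all $b\ge a$. Then \Cond{k} holds.
\end{lemma}

\begin{proof}
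Fix $0<a\le b$ and $T>0$. By continuity, there is a largest $s\in[0,T]$ with $G_k(a+s,b+s)\ge G_k(a,b)$. If $s<T$, the hypothesis at $a+s$ with $\varepsilon=T-s$ contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part 1: Sufficiency in (ii).} Since $\Omega_{m-1}=\Po$, this follows from Proposition~\ref{prop:scale} and Theorem~\ref{thm:balanced}.

\textbf{Part 2: Necessity in (ii).} Let $X$ be Pareto-optimal and individually rational for the quota $\gamma$, and let $\bx:=X(a,\dots,a)$ with $a>0$. By Proposition~\ref{prop:po}, $\bx\ne\zero$. Relabel the firms so that $t:=x_1=\min_jx_j$, and note that $t\le\gamma(m-1)a$. For any $b\ge a$, let $\bn=(a,b,\dots,b)$. Firm $1$ is then truthful, so
\[
G_{m-1}(a+t,b+t)\ge u_1(\bn+\bx)\ge u_1(\bn)=G_{m-1}(a,b).
\]
The second inequality and $\bx\ne\zero$ also force $t>0$. As $\gamma$ can be arbitrarily small, Lemma~\ref{lem:local} gives \Cond{m-1}.

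\textbf{Part 3: Sufficiency in (i).} Let $\varphi$ be given by Proposition~\ref{prop:scale} for $k=1$. Let $\xi(s,t)$ be the amount received by a firm declaring $s$ against a firm declaring $t$, in the two-firm mechanism $E^{(\varphi,\varphi)}$ with quota $\gamma$. It is $0$ if $s=0$ or $t=0$. For $0<s\le t$, the larger declarer attains the level, so
\[
\xi(t,s)=\gamma s,\qquad \varphi(s+\xi(s,t))-\varphi(s)=\varphi(t+\gamma s)-\varphi(t).
\]
By concavity, $\xi(s,t)$ is nonincreasing in $t$ on $[s,\infty)$.

Call \emph{hub} the largest declarer, with ties broken by smallest index. Our mechanism gives the hub its cap, and gives every other firm $j$ the amount $\xi(d_j,d_{\mathrm{hub}})\le\gamma d_{\mathrm{hub}}$. It is feasible, and Pareto-optimal by Proposition~\ref{prop:po}.

Fix $\bn$, a firm $i$ and $\bd_{-i}\le\bn_{-i}$. Let $j^*$ be the largest declarer among the rivals of $i$, with the same tie-breaking. Put $t:=d_{j^*}$ and $R:=\gamma\sum_{j\ne i,j^*}d_j$. When $i$ declares $s$, the allocation is
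\[
\begin{array}{l|ccc}
 & x_i & x_{j^*} & x_j\ \ (j\ne i,j^*)\\\hline
i\text{ is not the hub} & \xi(s,t) & \xi(t,s)+R & \xi(d_j,t)\\
i\text{ is the hub} & \xi(s,t)+R & \xi(t,s) & \xi(d_j,s)
\end{array}
\]
Let $W(s)$ be the actual profit of $i$. Let $W_0(s)$ be its profit if the first row is applied, whether or not $i$ is the hub. If $i$ is the hub, then $d_j\le t\le s$ for all $j\ne i$, so the second row gives $i$ weakly more and each rival weakly less than the first. Hence $W\ge W_0$.

Now $W_0(s)$ is the profit of $i$ under $E^{(\varphi,\varphi)}$ in a two-firm market with initial endowments $(n_i,n_{j^*}+R)$, declarations $(s,t)$ and outside weight
\[
\Po+\sum_{j\ne i,j^*}q\bigl(n_j+\xi(d_j,t)\bigr)\ge\Omega_1 .
\]
This weight does not depend on $s$. Proposition~\ref{prop:scale} and Theorem~\ref{thm:balanced} therefore give $W_0(s)\le W_0(n_i)$ for all $s\le n_i$.

If $i$ is not the hub at $s$, then $W(s)=W_0(s)\le W_0(n_i)\le W(n_i)$. If it is the hub at $s$, it is also the hub at $n_i$. It receives the same amount in both cases, while each rival $j$ receives $\xi(d_j,s)\ge\xi(d_j,n_i)$. Again $W(s)\le W(n_i)$.

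\textbf{Part 4: Necessity in (i).} Let $X$ be Pareto-optimal and strategyproof for the quota $\gamma$, and fix $a>0$. Let firms $3,\dots,m$, if any, hold and declare $\varepsilon>0$. Allocations are bounded, so along some sequence $\varepsilon\to0$ we have
\[
X(a,a,\varepsilon,\dots)\to\bx,\qquad X(0,a,\varepsilon,\dots)\to\by,\qquad X(a,0,\varepsilon,\dots)\to\by'.
\]
By feasibility, $X(0,0,\varepsilon,\dots)\to\zero$, $y_2=y'_1=0$ and $x_1,x_2\le\gamma a$. Every cap at $(a,a,\varepsilon,\dots)$ is at least $\gamma a$, so $\bx\ne\zero$ by Proposition~\ref{prop:po}.

Apply strategyproofness to firm $2$ deviating from $a$ to $0$, while firm $1$ holds $a$ and declares $0$. In the limit, $u_2((a,a,0,\dots)+\by)\ge u_2(a,a,0,\dots)$. As $y_2=0$, this forces $\by=\zero$. Symmetrically, $\by'=\zero$.

Next, apply strategyproofness to firm $1$ deviating from $a$ to $0$, while firm $2$ holds $b\ge a$ and declares $a$. In the limit,
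\[
u_1\bigl((a,b,0,\dots)+\bx\bigr)\ge u_1(a,b,0,\dots)=G_1(a,b).
\]
The same holds with the roles of firms $1$ and $2$ exchanged, so we may assume that $t:=x_1\le x_2$. Since $\bx\ne\zero$, the inequality forces $t>0$. Its left-hand side is at most $G_1(a+t,b+t)$, and $t\le\gamma a$ does not depend on $b$. As $\gamma$ can be arbitrarily small, Lemma~\ref{lem:local} gives \Cond{1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $k=1$ for (i) and $k=m-1$ for (ii).

\textbf{Part 1: Up to the threshold.} By Theorem~\ref{thm:main}, it suffices to show that $\kappa$-log-concavity with $\kappa\le\kappa_k$ implies \Cond{k}. Fix $0<a\le b$ and $t>0$. Put $g:=f(a+t)-f(a)$ and $g':=f(b+t)-f(b)\le\kappa g$. Let $Z$ and $Z'$ be the denominators of $G_k(a,b)$ and $G_k(a+t,b+t)$, and set $s:=q(a+t)/Z'$ and $s':=kq(b+t)/Z'$. By Jensen's inequality,
\[
Z/Z'=se^{-rg}+s'e^{-rg'}+(1-s-s')\ge e^{-rg(s+\kappa s')} .
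\]
Since $q\le1$ and $\Omega_k\ge\Po$, we have $s'\le(1-s)k/(k+\Po)$. Thus
\[
s+\kappa s'\le s+(1+1/r)(1-s)\le1+1/r .
\]
Hence $Z'/Z\le e^{(r+1)g}$, which is \Cond{k}.

\textbf{Part 2: A precision function above the threshold.} Let $\kappa>\kappa_k$ and $T:=mB$. For $\eta>0$ small enough that $A:=\lceil\eta^{-2}\rceil\ge T$, define $P=e^f$ by $f(x):=-\int_x^\infty w(y)\,dy$, where
\[
w(y):=\begin{cases}
\eta & \text{if }0\le y<A,\\
\kappa\eta & \text{if }A\le y\le A+T,\\
\kappa\eta\,e^{-(y-A-T)} & \text{if }y>A+T.
\end{cases}
\]
Since $w(b)\le\kappa w(a)$ for all $a\le b$, this is a $\kappa$-log-concave precision function. Set
\[
\sigma:=\frac{kq(A)}{kq(A)+mq(B)+\Po},\qquad\varepsilon:=(r+1)\kappa\eta T .
\]
As $\eta\to0$, we have $f(A)=-\kappa\eta(T+1)\to0$ and $f(B)\le-\eta(A-B)\to-\infty$. Hence $\sigma\to k/(k+\Po)$. Because $\kappa>\kappa_k$, we can fix $\eta$ such that $\varepsilon<1$ and
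\begin{equation}\label{eq:gap}
(1+\varepsilon)(r+1)<(1-\varepsilon)\,r\kappa\sigma .
\end{equation}

\emph{Claim.} Let the firms in a set $K$ of size $k$ hold $A$, let all others hold at most $B$, and let $i\notin K$. Let $\bx$ be a random allocation in $[0,(m-1)B]^m$ with $\E x_i\le\E x_j$ for all $j\in K$. If $\E u_i(\bn+\bx)\ge u_i(\bn)$, then $\bx=\zero$ almost surely.

To prove the claim, put $\bar x:=\frac1k\sum_{j\in K}x_j$. The log-precision of $i$ rises by $\eta x_i$, that of each $j\in K$ rises by $\kappa\eta x_j$, and none falls. Each firm in $K$ has initial market share at least $\sigma/k$. Jensen's inequality, weighted by the initial shares, shows that $Z$ is multiplied by at least $e^{r\kappa\sigma\eta\bar x}$. The numbers $\alpha:=(r+1)\eta x_i$ and $\beta:=r\kappa\sigma\eta\bar x$ lie in $[0,\varepsilon]$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\frac{u_i(\bn+\bx)}{u_i(\bn)}\le e^{\alpha-\beta}\le1+(1+\varepsilon)\alpha-(1-\varepsilon)\beta .
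\]
If $\E x_i>0$, the right-hand side has expectation below $1$, by \eqref{eq:gap} and $\E\bar x\ge\E x_i$. So $x_i=0$ almost surely. The claim follows because $u_i$ is strictly decreasing in the other coordinates.

\textbf{Part 3: Impossibility in (ii).} Let $X$ be individually rational and $\bd\in(0,B]^m$. Choose $i$ minimizing $\E X_i(\bd)$. Let $i$ hold $d_i$ and let all its rivals hold $A$. The claim gives $X(\bd)=\zero$ almost surely.

\textbf{Part 4: Impossibility in (i).} Let $X$ be strategyproof. We use induction on the number of positive coordinates of $\bd\in[0,B]^m$. If there are none, all caps vanish. Otherwise, a firm $i$ with $n_i=d_i>0$ can obtain the allocation $\zero$ by declaring $0$, by the induction hypothesis. Therefore
\[
\E u_i(\bn+X(\bd))\ge u_i(\bn)\qquad\text{for every }\bn\ge\bd\text{ with }n_i=d_i .
\]
If $i$ is the only positive declarer, its cap is $0$, and this inequality forces $X(\bd)=\zero$ almost surely. Otherwise, choose two positive declarers $i,j$ with $\E X_i(\bd)\le\E X_j(\bd)$. Let $i$ hold $d_i$, let $j$ hold $A$ and let all other firms hold $B$. The claim with $K=\{j\}$ completes the induction.

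In Parts 3 and 4, all endowments used are integers whenever $\bd$ is integral.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hetero}]
By Part~1 of the preceding proof and Lemma~\ref{lem:regular}, each $f_i$ is locally Lipschitz, with a positive derivative wherever it is differentiable. At such points $a\le b$, $\kappa$-log-concavity gives $f_i'(b)\le\kappa f_i'(a)$. The integrand defining $\phi_i$ is therefore finite, positive and nonincreasing. So $\phi_i$ is a scale, and $f_i'/\phi_i'\in[1/\kappa,1]$ almost everywhere.

Along a path $N_j(\tau)=\phi_j^{-1}(\phi_j(N_j)+\tau)$, identity \eqref{eq:derivative} holds almost everywhere, now with $\Omega=\Po$, $q_j=P_j(N_j(\tau))^r\le1$ and $h_j=(f_j'/\phi_j')(N_j(\tau))$. Since $h_j\le\kappa_{m-1}h_i$,
\[
(r+1)h_i-rh_j\ge-\frac{(r+1)\Po}{m-1}\,h_i .
\]
Hence \eqref{eq:derivative} is at least $h_iq_i>0$. The scales are thus balanced, and Theorem~\ref{thm:balanced} applies. Under truthful declarations each $\phi_i$ rises by $\ell(\bn)$, so each $f_i$ rises by an amount in $[\ell(\bn)/\kappa,\ell(\bn)]$.
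\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:integer}]
For integers $t\ge1$, let $\delta_t:=f(t+1)-f(t)$ and $w_t:=\sup_{s\ge t}\delta_s$, so that $\delta_t\le w_t\le\kappa\delta_t$. Give all firms the same piecewise linear scale $\varphi$, with slope $w_t$ on $[t,t+1]$ and slope $w_1$ on $(0,1]$. Caps are integers, so rounding preserves feasibility and leaves a firm at its cap unchanged. By Proposition~\ref{prop:po}, every realization is Pareto-optimal.

Let $J=(\nu,\infty)$. For $\bN\in J^m$, let $U_i(\bN)$ be the expectation of $u_i$ when the coordinates of $\bN$ are rounded independently. This function is continuous, multilinear on each unit cell, and strictly decreasing in $N_j$ for $j\ne i$. As $\bn$ is integral, the expected profit under $\widetilde E^\phi$ is $U_i(\bn+E^\phi(\bd))$. By Theorem~\ref{thm:balanced}, it remains to show that the scales are balanced for $(U_i)_i$.

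Consider a cell $\prod_j[t_j,t_j+1]$ with all $t_j\ge\nu$. In the coordinates $y_j=f(N_j)$, it is a box with side lengths $\delta_{t_j}\le\log\theta$. For $j\ne i$, set $g_j(\by):=e^{(r+1)y_i}e^{ry_j}/Z^2$. Differentiating $u_i=e^{(r+1)y_i}/Z$ gives
\[
\frac{\partial u_i}{\partial y_i}\ge(r+1)\sum_{j\ne i}g_j,\qquad\frac{\partial u_i}{\partial y_j}=-r\,g_j .
\]
On the box, the three factors of $g_j$ vary by ratios of at most $\theta^{r+1}$, $\theta^r$ and $\theta^{2r}$. Hence $\max g_j\le\theta^{4r+1}\min g_j$.

Inside the cell, $\partial U_i/\partial N_j$ is a convex combination of the increments of $u_i$ along the edges in direction $j$. By the mean value theorem,
\[
\frac{\partial U_i}{\partial N_i}\ge\delta_{t_i}(r+1)\sum_{j\ne i}\min g_j,\qquad
\frac{\partial U_i}{\partial N_j}\ge-\delta_{t_j}\,r\max g_j\quad(j\ne i).
\]
When all the $\varphi(N_j)$ increase at unit speed, $N_j$ increases at speed $1/w_{t_j}$. The derivative of $U_i$ along this path is then at least
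\[
\sum_{j\ne i}\Bigl(\frac{r+1}{\kappa}-r\,\theta^{4r+1}\Bigr)\min g_j\ge0 .
\]
A bounded path of this kind meets cell boundaries only finitely many times, so the scales are balanced.

Finally, if $P$ is concave, then $\kappa=1$, and $P(0)\ge0$ gives $\theta\le1+1/\nu$. For $\nu\ge(4r+1)(r+1)$ we obtain $(4r+1)\log\theta\le1/(r+1)\le\log(1+1/r)$, as required.
\end{proof}

\end{document}
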